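# Exponential Tail Bounds for Cross-Validation under Mean-Square Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves high-probability guarantees for cross-validation when the learning algorithm is stable only on average. Classical analyses under hypothesis or mean-square stability give error bars that are polynomial in $1/\delta$, where $\delta$ is the failure probability. General bounds that are logarithmic in $1/\delta$ have instead required each training point to have a small effect, uniformly or in high moments. We remove this requirement. For any algorithm and any loss in $[0,1]$, the error of the cross-validation estimate is, with probability at least $1-\delta$, at most a universal constant times

$$\beta_\delta\ln(e/\delta)+\sqrt{\ln(e/\delta)/n}.$$

Here $\beta_\delta$ is the root-mean-square effect of replacing one point, averaged over the points and over the worst $\delta$-fraction of samples. No factor growing with $n$ appears, and the linear dependence on $\ln(1/\delta)$ is optimal. The result follows from a nonlinear inequality of Hanson–Wright type. We apply it to retrieval-augmented predictors and to regularized learning with heavy-tailed gradients.

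## 1. Introduction

Cross-validation is the standard way to estimate the risk of a learning algorithm, and stability is the standard explanation of its accuracy. Rogers and Wagner (1978) and Devroye and Wagner (1979) showed that the leave-one-out estimate has small mean squared error when a typical training point has little effect on a typical prediction. This assumption is mild, but its conclusion is weak. A second-moment bound gives error bars proportional to $\delta^{-1/2}$, which are of little use when many models are compared.

Error bars proportional to $\ln(1/\delta)$ are available under uniform stability, where no training point may ever have a large effect (Bousquet and Elisseeff, 2002; Feldman and Vondrák, 2019; Bousquet et al., 2020). Many algorithms violate this condition.

Consider, for instance, a predictor that combines a regularized parametric model with a softmax lookup in the training set, in the style of Khandelwal et al. (2020). Every training point moves the first component slightly. A few points, which depend on the query and on the sample, can change the second component completely. The predictor is stable on average, although its uniform stability parameter is of order one.

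Whether exponential bounds survive under weak, distribution-dependent stability is a long-standing question. It motivated the work of Kutin and Niyogi (2002) and was posed explicitly by Abou-Moustafa and Szepesvári (2019). The existing general answers control the tail of each individual effect, so they do not cover predictors like this one.

We answer the question for mean-square stability. Our contributions are the following:

- We introduce tail mean-square stability, which evaluates the usual mean-square quantity on the worst $\delta$-fraction of samples.
- We prove that it controls the error of cross-validation at confidence $1-\delta$, at the cost of a factor $\ln(e/\delta)$ only. This factor cannot be improved.
- We prove a finer inequality, for unbounded functions of independent variables, that separates the Frobenius and operator norms of the matrix of effects.
- We derive exponential bounds for the predictor above, and for regularized learning under finitely many moments.

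Section 2 states the problem and reviews earlier bounds. Section 3 defines the stability measure, Section 4 gives the results, and Section 5 gives the applications. All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Problem Formulation

**Notation.** Let $Z=(Z_1,\dots,Z_n)$ be an i.i.d. sample. A model $f$ has loss $\ell(f,z)$ at a point $z$, and risk $L(f)$, its expected loss at a fresh point. For each $i$, let $f_i=f_i(Z)$ be a model that does not depend on $Z_i$. The cross-validation estimate and its target are

$$\widehat L=\frac1n\sum_{i=1}^n\ell(f_i,Z_i),\qquad \bar L=\frac1n\sum_{i=1}^nL(f_i).$$

This covers leave-one-out, $K$-fold and out-of-bag estimates. The models may use an independent random seed.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\|\cdot\|_q$ for the $L^q$ norm. The letter $C$ denotes a universal constant that may change between occurrences. For $\delta\in(0,1]$, we set

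$$t=\ln(e/\delta),\qquad \tau=\min\{t,\ln(en)\}.$$

**Objective.** We seek a bound on $|\widehat L-\bar L|$ that holds with probability $1-\delta$ and has three properties:

- **Averaged effects (P1).** Stability enters only through a mean square over the training points. A few data-dependent points may have large effects.
- **Typical samples (P2).** The algorithm may be unstable on very rare samples, and the effects need only have two moments.
- **No loss in rate (P3).** The stability parameter is multiplied by $O(t)$, and by nothing that grows with $n$.

### 2.2 Limitations of Existing Bounds

**Second-moment bounds.** Hypothesis stability (Devroye and Wagner, 1979; Kearns and Ron, 1999), mean-square stability (Kale et al., 2011) and loss stability (Kumar et al., 2013) satisfy **P1** and **P2**. They yield variance bounds and central limit theorems (Bayle et al., 2020). Nachum et al. (2026) study the limits of such mean-squared-error guarantees. The resulting finite-sample tails are polynomial, so **P3** fails.

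**Uniform stability.** If every effect is at most $\gamma$, Bousquet et al. (2020), sharpening Feldman and Vondrák (2019), obtain the order $\gamma t\ln n+\sqrt{t/n}$. To our knowledge, the factor $\ln n$ has since been removed (Nguyen-Cung and Nguyen, 2026), and the resulting tail has been shown to be sharp (Dewasurendra, 2026). We claim no novelty for this special case. It satisfies **P3**, but neither **P1** nor **P2**.

**Tail conditions on individual effects.** Kutin and Niyogi (2002) allow an effect to be large with very small probability. Celisse and Guedj (2016) and Abou-Moustafa and Szepesvári (2019) assume that each effect has $L^q$ norm at most $\gamma_q$. Under this assumption, Yuan and Li (2023) obtain a stability term of order $\gamma_q\,t\ln n$ with $q\asymp t$.

These results do not satisfy **P1**. Suppose that each prediction depends strongly on one training point whose index is uniformly distributed. Then $\gamma_q\asymp n^{-1/q}$, which is a constant when $\delta=1/n$. The root-mean-square effect is nevertheless of order $n^{-1/2}$.

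**Bounds for particular rules.** Exponential inequalities are known for nearest neighbor rules (Devroye and Wagner, 1979; Celisse and Mary-Huard, 2018; Bax et al., 2019). Their proofs use the fact that each prediction involves few training points. They do not apply when all points contribute.

## 3. From Uniform to Tail Mean-Square Stability

### 3.1 Tail Mean-Square Stability

Let $Z'$ be an independent copy of $Z$. Write $Z^{(j)}$ for the sample in which $Z_j$ is replaced by $Z'_j$, and $Z^{(ij)}$ when two points are replaced. The **stability matrix** $\Delta$ has zero diagonal and, for $i\ne j$, entries

$$\Delta_{ij}=\big[\ell(f_i(Z),Z_i)-\ell(f_i(Z^{(j)}),Z_i)\big]-\big[\ell(f_i(Z),Z'_i)-\ell(f_i(Z^{(j)}),Z'_i)\big].\tag{1}$$

Each bracket is the effect of replacing point $j$ on the loss of model $i$ at a point it was not trained on. We define

$$\beta=\frac{\|\Delta\|_F}{n}=\Big(\frac1{n^2}\sum_{i\neq j}\Delta_{ij}^2\Big)^{1/2},\qquad \alpha=\frac{\|\Delta\|_{\rm op}}n\le\beta .$$

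For a random variable $X\geq0$ with quantile function $Q_X$, let

$$[X]_\delta=\Big(\frac1\delta\int_{1-\delta}^1Q_X(s)^2\,ds\Big)^{1/2}.$$

This is the root mean square of $X$ over its worst $\delta$-fraction of outcomes. The **tail mean-square stability** of the algorithm is $\beta_\delta=[\beta]_\delta$.

### 3.2 Properties

**P1.** The average over $(i,j)$ is taken before the worst samples are selected. If each row of $\Delta$ always has $O(1)$ entries of order one and all other entries of order $n^{-1/2}$, then $\beta_\delta=O(n^{-1/2})$ for every $\delta$. At $\delta=1$, the quantity $\beta_1^2$ is the loss stability of Kumar et al. (2013), up to a constant factor.

**P2.** Hölder's inequality gives

$$[X]_\delta\le\delta^{-1/q}\|X\|_q\qquad(q\ge2).\tag{2}$$

Thus $\beta_\delta$ is finite as soon as the effects have two moments. For a loss in $[0,1]$ we have $\beta\le2$, so

$$\mathbb P(\beta>b)\le\delta b^2/4\quad\Longrightarrow\quad\beta_\delta\le\sqrt2\,b.$$

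**P3.** This property is the subject of the next section.

## 4. Theoretical Analysis

### 4.1 Setting and Assumptions

We work in a more general setting. Let $Z_1,\dots,Z_n$ be independent, and let $h_1,\dots,h_n$ be square-integrable functions of $Z$. They may also depend on an independent seed, which is held fixed in conditional expectations and replacements. Define

$$F=\sum_{i=1}^n\Big(h_i(Z)-\mathbb E\big[h_i(Z)\mid (Z_l)_{l\neq i}\big]\Big),$$

$$D_i=h_i(Z)-h_i(Z^{(i)}),\qquad v=|D|/\sqrt n,$$

$$\Delta_{ij}=h_i(Z)-h_i(Z^{(i)})-h_i(Z^{(j)})+h_i(Z^{(ij)})\quad(i\neq j),\qquad\Delta_{ii}=0.$$

The variables $\alpha$ and $\beta$ are defined from $\Delta$ as before. For $h_i(Z)=\ell(f_i,Z_i)$, this matrix is (1) and $F/n=\widehat L-\bar L$.

### 4.2 Results

Our main result bounds the error of cross-validation for an arbitrary algorithm.

**Proposition 4.1.** *For any loss in $[0,1]$ and any $\delta\in(0,1]$, with probability at least $1-\delta$,*

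$$|\widehat L-\bar L|\le C\left(\beta_\delta\ln\frac e\delta+\sqrt{\frac{\ln(e/\delta)}n}\right).$$

This bound satisfies **P1**, **P2** and **P3** together. It follows from a finer inequality, in which only the operator norm is always multiplied by $t$.

**Proposition 4.2.** *In the setting of Section 4.1, with probability at least $1-\delta$,*

$$\frac{|F|}n\le C\left(\sqrt{\frac tn}\,[v]_\delta+\sqrt{t\tau}\,[\beta]_\delta+t\,[\alpha]_\delta\right).$$

For a quadratic form in independent signs, the Hanson–Wright inequality multiplies the Frobenius norm by $\sqrt t$ and the operator norm by $t$ (Rudelson and Vershynin, 2013). Proposition 4.2 has the same structure for arbitrary functions, with the additional factor $\sqrt\tau\le\sqrt{\ln(en)}$.

The factor $\ln(e/\delta)$ in Proposition 4.1 is necessary, even when the loss and all effects are bounded.

**Proposition 4.3.** *Let $\gamma>0$, and let $r$ be an integer with $8\le r\le\min\{n/8,1/(2\gamma)\}$. There are a distribution and a permutation-invariant algorithm, with loss in $[-1,1]$, whose leave-one-out models satisfy $\beta\le8\gamma$ on every sample and*

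$$\mathbb P\big(\widehat L-\bar L\ge\gamma r/4\big)\ge 4^{-r}/10.$$

The term $\sqrt{t/n}$ is already necessary for an algorithm that ignores its data.

### 4.3 Discussion

**Earlier assumptions.** If $\|\Delta_{ij}\|_q\le\gamma_q$ for all $i,j$, with $q=\max\{t,2\}$, then Minkowski's inequality and (2) give $\beta_\delta\le e\gamma_q$. Proposition 4.1 therefore gives the $L^q$-stability bound for cross-validation without the factor $\ln n$. It also contains the bound for uniform stability.

**Why the worst samples must enter.** The quantity $\beta_\delta$ cannot be replaced by $\beta_1$, as the classical majority example shows (see Kearns and Ron, 1999). Let $n$ be even, let the labels be fair coins, and predict the majority training label. An entry $\Delta_{ij}$ vanishes unless the other $n-2$ labels are tied, so $\beta_1=O(n^{-1/4})$. With probability of order $n^{-1/2}$, the sample is balanced. The leave-one-out error is then $1$, whereas $\bar L=1/2$.

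**The full model.** Let $f$ be trained on all of $Z$. Replacing $\bar L$ by $L(f)$ costs at most $n^{-1}\sum_i|L(f)-L(f_i)|$. Replacing $\widehat L$ by the training error costs at most $n^{-1}\sum_i|\ell(f,Z_i)-\ell(f_i,Z_i)|$. Both are averages of effects, and neither is multiplied by a logarithm.

**Method of proof.** Symmetrization turns $F$ into a divergence on the discrete cube. Our inequality is thus related to Meyer's (1984) inequality for the Gaussian divergence, and to the Riesz inequalities of Lust-Piquard (1998). We do not use these results, because we need linear growth in $t$.

We instead condition on the failure event. This changes the law of the symmetrizing signs by relative entropy at most $t$, a viewpoint close to that of Steinke and Zakynthinou (2020). We then reveal the signs in random order. The entropy bounds their conditional means and, as in the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), their conditional covariances. The means are paired with the operator norm of the stability matrix, and the covariances with its martingale increments. Using increments is what avoids a separate cost at each of $\ln n$ scales.

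**Limitations and future work.** Our stability measure uses replacements, so it involves inserted points as well as deleted ones. We do not prove a version based on deletions alone. We also do not know whether the factor $\sqrt\tau$ in Proposition 4.2 is necessary. This does not affect the optimality of Proposition 4.1.

## 5. Applications

### 5.1 Retrieval-Augmented Prediction

Let $Z_i=(X_i,Y_i)$, where the labels lie in a convex set of diameter at most one in a finite-dimensional normed space. Given any fixed real-valued score $\kappa$, define the softmax lookup in a sample $S$ by

$$r_S(x)=\frac{\sum_{j\in S}e^{\kappa(x,X_j)}Y_j}{\sum_{j\in S}e^{\kappa(x,X_j)}}.$$

Let $g_S$ be a second model. Assume that deleting one point from any sample of size $n$ or $n-1$ changes $g_S(x)$ by at most $\gamma$, for all $x$. The combined predictor has loss $\psi(g_S(x),r_S(x),y)\in[0,1]$, where $\psi$ is $1$-Lipschitz in each of its first two arguments.

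**Corollary 5.1.** *Let $n\ge3$, let $f$ be the combined predictor trained on $Z$, and let $\widehat L$ be its leave-one-out error. For every distribution, with probability at least $1-\delta$,*

$$|\widehat L-L(f)|\le C\big(\gamma t+t^{3/2}/\sqrt n\big).$$

For $\gamma=O(n^{-1/2})$, this is a root-$n$ bound that does not depend on the dimension or the softmax temperature. We do not claim that the power $3/2$ is optimal.

### 5.2 Regularized Learning with Heavy Tails

Let $\phi(\cdot,z)$ be convex and $G(z)$-Lipschitz on a closed convex subset of a separable Hilbert space. Let $f_i$ minimize

$$\frac1n\sum_{l\ne i}\phi(w,Z_l)+\frac\lambda2\|w\|^2.$$

Assume that the evaluation loss $\ell(\cdot,z)\in[0,1]$ is also $G(z)$-Lipschitz.

**Corollary 5.2.** *Let $q\ge2$ and $\delta\ge n^{-q/2}$. With probability at least $1-\delta$,*

$$|\widehat L-\bar L|\le C_q\frac{\|G(Z_1)\|_{2q}^2}{\lambda n}\,t+C\sqrt{\frac tn},$$

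*where $C_q$ depends only on $q$.*

Four moments therefore give the rate known for bounded gradients, for all $\delta\ge1/n$.

## 6. Conclusion

Exponential guarantees for cross-validation do not require each training point to have a small effect. A small mean-square effect suffices, provided it is measured on the worst $\delta$-fraction of samples. The resulting bound has the same form as the optimal bound under uniform stability, and it covers algorithms with sparse, data-dependent or heavy-tailed effects.

## References

- Abou-Moustafa, K. and Szepesvári, C. (2019). An exponential Efron–Stein inequality for $L_q$ stable learning rules. *ALT*.
- Bax, E., Weng, L. and Tian, X. (2019). Speculate-correct error bounds for $k$-nearest neighbor classifiers. *Machine Learning*.
- Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS*.
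- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- Celisse, A. and Guedj, B. (2016). Stability revisited: new generalisation bounds for the leave-one-out. Preprint.
- Celisse, A. and Mary-Huard, T. (2018). Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. *JMLR*.
- Devroye, L. and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory*.
- Dewasurendra, P. (2026). The sharp tail of uniform stability. Preprint.
- Feldman, V. and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
- Garsia, A. (1973). *Martingale Inequalities*. Benjamin.
- Kale, S., Kumar, R. and Vassilvitskii, S. (2011). Cross-validation and mean-square stability. *ICS*.
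- Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*.
- Khandelwal, U., Levy, O., Jurafsky, D., Zettlemoyer, L. and Lewis, M. (2020). Generalization through memorization: nearest neighbor language models. *ICLR*.
- Kumar, R., Lokshtanov, D., Vassilvitskii, S. and Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. *ICML*.
- Kutin, S. and Niyogi, P. (2002). Almost-everywhere algorithmic stability and generalization error. *UAI*.
- Lust-Piquard, F. (1998). Riesz transforms associated with the number operator on the Walsh system and the fermions. *J. Funct. Anal.*
- Meyer, P.-A. (1984). Transformations de Riesz pour les lois gaussiennes. *Séminaire de Probabilités XVIII*.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
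- Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859.
- Nguyen-Cung, T. and Nguyen, B. T. (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. Preprint.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Rogers, W. and Wagner, T. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*
- Steinke, T. and Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.
- Yuan, X.-T. and Li, P. (2023). Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. *ICLR*.

# Appendix

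Appendix A proves an inequality on the discrete cube, and Appendix B deduces Propositions 4.1 and 4.2 from it. Appendix C proves the lower bound. Appendix D proves the two corollaries.

## A. A Divergence Inequality on the Cube

Under $\mathbb P$, let $\sigma$ be uniform on $\{-1,1\}^n$, and let $\omega$ be an independent random element. For a function $X(\omega,\sigma)$, write

$$\partial_jX=\tfrac12\big(X|_{\sigma_j=1}-X|_{\sigma_j=-1}\big).$$

Let $u_1,\dots,u_n$ be square-integrable functions of $(\omega,\sigma)$ such that $u_i$ does not depend on $\sigma_i$. Set $a_{ij}=\partial_ju_i$. Then $a_{ii}=0$, and $a_{ij}$ depends on neither $\sigma_i$ nor $\sigma_j$.

**Proposition A.1.** *For every event $E$ determined by $(\omega,\sigma)$ with $\mathbb P(E)\ge\delta$,*

$$\mathbb E\Big[\sum_i\sigma_iu_i\,\Big|\,E\Big]\le C\Big(\sqrt t\,\big[|u|\big]_\delta+\sqrt{t\tau}\,\big[\|a\|_F\big]_\delta+t\,\big[\|a\|_{\rm op}\big]_\delta\Big).$$

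### A.1 Notation

Let $\mathbb Q=\mathbb P(\cdot\mid E)$, so that $d\mathbb Q/d\mathbb P\le1/\delta$. We write $\|\cdot\|_{\mathbb Q}$ for the $L^2(\mathbb Q)$ norm. The quantities $[\cdot]_\delta$ always refer to $\mathbb P$.

Introduce independent uniform variables $U_1,\dots,U_n$ on $(0,1)$. They are independent of $(\omega,\sigma)$ under both measures. Let $A_\rho=\{l:U_l\le\rho\}$. For a set $A\subset\{1,\dots,n\}$, define

$$X_A=\mathbb E_{\mathbb P}[X\mid\omega,\sigma_A],\qquad T_\rho X=\mathbb E_U X_{A_\rho}.$$

These operations act entrywise on vectors and matrices. On the Walsh function $\chi_J=\prod_{l\in J}\sigma_l$, they give $(\chi_J)_A=\mathbf 1\{J\subset A\}\chi_J$ and $T_\rho\chi_J=\rho^{|J|}\chi_J$. Expanding in Walsh functions shows that

$$(T_\rho X)_{A_\rho}=\mathbb E_U\big[X_{A_{\rho^2}}\mid A_\rho\big].\tag{3}$$

Under $\mathbb Q$, define

$$m_i(A)=\mathbb E_{\mathbb Q}[\sigma_i\mid\omega,\sigma_{A\setminus\{i\}}],$$

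$$R_{ij}(A)=\mathbb E_{\mathbb Q}[\sigma_i\sigma_j\mid\omega,\sigma_{A\setminus\{i,j\}}]-m_i(A)m_j(A)\quad(i\ne j),\qquad R_{ii}(A)=0.$$

Finally, let $p=2^n\mathbb Q(\sigma\mid\omega)$ be the conditional density of the signs. We have $p=1/\mathbb P(E\mid\omega)$ almost surely under $\mathbb Q$. Hence

$$\mathbb E_{\mathbb Q}\,p\le1/\mathbb P(E)\le e^t.\tag{4}$$

### A.2 Intermediary Lemmas

The first two lemmas control the signs under $\mathbb Q$.

**Lemma A.2.** *We have*

$$\mathbb E_{\mathbb Q}|m(\emptyset)|^2\le2t,\qquad\int_0^1(1-\rho)\,\mathbb E_{\mathbb Q}\|R(A_\rho)\|_F^2\,d\rho\le18t.$$

*Proof.* Entropies and mutual informations are computed under $\mathbb Q$. Let

$$k(A)=|A|\ln2-H(\sigma_A\mid\omega),\qquad K(\rho)=\mathbb E_Uk(A_\rho).$$

The function $K$ is a polynomial with $K(0)=0$. By (4) and Jensen's inequality, $K(1)=\mathbb E_{\mathbb Q}\ln p\le t$. Differentiating the multilinear extension of $k$ gives

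$$K'(0)=\sum_ik(\{i\}),\qquad K''(\rho)=\sum_{i\ne j}\mathbb E_UI_{ij}(A_\rho),$$

where $I_{ij}(A)=I(\sigma_i;\sigma_j\mid\omega,\sigma_{A\setminus\{i,j\}})$. Both derivatives are nonnegative. By Taylor's formula,

$$K'(0)+\int_0^1(1-\rho)K''(\rho)\,d\rho=K(1)\le t.\tag{5}$$

By Pinsker's inequality, the relative entropy between two laws on $\{-1,1\}$ is at least half the squared difference of their means. Thus $\mathbb E_{\mathbb Q}|m(\emptyset)|^2\le2K'(0)\le2t$.

Now fix $A$ and $i\ne j$. Let $\mathcal G$ be generated by $\omega$ and $\sigma_{A\setminus\{i,j\}}$, and set

$$\bar m_i=\mathbb E_{\mathbb Q}[\sigma_i\mid\mathcal G],\qquad d_i=\mathbb E_{\mathbb Q}[\sigma_i\mid\mathcal G,\sigma_j]-\bar m_i.$$

Define $\bar m_j$ and $d_j$ symmetrically. Pinsker's inequality bounds both $\|d_i\|_{\mathbb Q}^2$ and $\|d_j\|_{\mathbb Q}^2$ by $2I_{ij}(A)$.

The difference $m_i(A)-\bar m_i$ equals $d_i$ if $j\in A$ and zero otherwise, and likewise with $i$ and $j$ exchanged. Also,

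$$\mathbb E_{\mathbb Q}[\sigma_i\sigma_j\mid\mathcal G]-\bar m_i\bar m_j=\mathbb E_{\mathbb Q}[\sigma_jd_i\mid\mathcal G].$$

Since all the means lie in $[-1,1]$,

$$|R_{ij}(A)|\le\big|\mathbb E_{\mathbb Q}[\sigma_jd_i\mid\mathcal G]\big|+|d_i|+|d_j|.$$

Therefore $\|R_{ij}(A)\|_{\mathbb Q}^2\le18I_{ij}(A)$. Summing over $i\neq j$ and using (5) proves the second claim. ∎

**Lemma A.3.** *Let $P_i=\{l:U_l<U_i\}$ and $\Lambda=\sum_im_i(P_i)^2$. Then $\|\Lambda\|_{\mathbb Q}\le Ct$.*

*Proof.* Fix $U$, reveal the signs in increasing order of $U_i$, and write $m_i=m_i(P_i)$. The chain rule gives $p=\prod_i(1+\sigma_im_i)$. Moreover,

$$\mathbb E_{\mathbb Q}\big[(1+\sigma_im_i)^{-1/2}\mid\omega,\sigma_{P_i}\big]=\frac{\sqrt{1+m_i}+\sqrt{1-m_i}}2\le e^{-m_i^2/8}.$$

Iterating this bound gives $\mathbb E_{\mathbb Q}[e^{\Lambda/8}p^{-1/2}]\le1$. By Cauchy–Schwarz and (4),

$$\mathbb E_{\mathbb Q}e^{\Lambda/16}\le\big(\mathbb E_{\mathbb Q}\,p^{1/2}\big)^{1/2}\le e^{t/4}.$$

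Hence $\mathbb Q(\Lambda>4t+16x)\le e^{-x}$ for all $x\ge0$. The claim follows because $t\ge1$. ∎

The next lemma controls martingales of $\mathbb P$ when they are evaluated under $\mathbb Q$. For $X(\omega,\sigma)$ with values in a Euclidean space, define

$$X^*=\sup_{0\le\rho\le1}|X_{A_\rho}|,\qquad X^\sharp=\sup_{0\le\rho\le1}T_\rho|X|,$$

$$S(X)^2=\int_0^1\big|X_{A_\rho}-X_{A_{\rho^2}}\big|^2\frac{d\rho}{1-\rho}.$$

**Lemma A.4.** *With $\lambda=[|X|]_\delta$, we have*

$$\|X^*\|_{\mathbb Q}\le3\lambda,\qquad\|(X^\sharp)^*\|_{\mathbb Q}\le5\lambda,\qquad\|S(X)\|_{\mathbb Q}\le C\sqrt\tau\,\lambda.$$

*Proof.* Split $X=X'+X''$, where $X'=X\mathbf 1\{|X|\le\lambda\}$. The quantile function of $|X|$ is at most $\lambda$ on $(0,1-\delta)$. Therefore

$$|X'|\le\lambda,\qquad\mathbb E_{\mathbb P}|X''|^2\le\delta\lambda^2.\tag{6}$$

All three operations are subadditive, so we treat the two parts separately. For $X''$, we use $\|\cdot\|_{\mathbb Q}\le\delta^{-1/2}\|\cdot\|_{L^2(\mathbb P)}$.

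*Maximal functions.* Given $(\omega,U)$, the process $X_{A_\rho}$ is a $\mathbb P$-martingale. By Doob's inequality, the map $X\mapsto X^*$ has norm at most $2$ on $L^2(\mathbb P)$. Since $X^\sharp\le\mathbb E_U(|X|^*)$, the map $X\mapsto(X^\sharp)^*$ has norm at most $4$. Neither map increases the supremum norm. The first two claims follow from (6).

*Square function.* Set $\rho(y)=\exp(-2^{-y})$ for $y\in\mathbb R$. Then $\rho(y)^2=\rho(y-1)$. The inequality $\rho\ln(1/\rho)\le1-\rho$ gives $d\rho/(1-\rho)\le dy$. Hence

$$S(X)^2\le\int_0^1V_y(X)\,dy,\qquad V_y(X)=\sum_{l\in\mathbb Z}\big|X_{A_{\rho(y+l)}}-X_{A_{\rho(y+l-1)}}\big|^2.$$

Given $(\omega,U)$, the variable $V_y(X)$ is the quadratic variation of a $\mathbb P$-martingale with finitely many nonzero increments and terminal value $X$. Orthogonality of the increments and (6) give $\mathbb E_{\mathbb Q}V_y(X'')\le\lambda^2$.

For $X'$, let $w_l$ denote the squared increments and $\mathcal F_l$ the filtration. We have $w_l\le4\lambda^2$, and the later increments contribute at most $\lambda^2$ in conditional expectation. Thus

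$$\mathbb E_{\mathbb P}\Big[\sum_{l'\ge l}w_{l'}\,\Big|\,\mathcal F_l\Big]\le5\lambda^2.$$

We apply the usual energy argument (Garsia, 1973). For an integer $k\geq1$,

$$V_y(X')^k\le k!\sum_{l_1\le\dots\le l_k}w_{l_1}\cdots w_{l_k}.$$

Summing out $l_k,\dots,l_1$ in turn gives $\mathbb E_{\mathbb P}V_y(X')^k\le k!\,(5\lambda^2)^k$. With $k=\lceil t\rceil$,

$$\mathbb E_{\mathbb Q}V_y(X')\le\delta^{-1/k}\big(\mathbb E_{\mathbb P}V_y(X')^k\big)^{1/k}\le5ek\lambda^2.$$

This proves $\|S(X)\|_{\mathbb Q}\le C\sqrt t\,\lambda$.

It remains to prove the same bound with $\ln(en)$ in place of $t$. The difference $X_{A_\rho}-X_{A_{\rho^2}}$ has norm at most $2X^*$, and it vanishes unless some $U_l$ lies in $(\rho^2,\rho]$. The variable $X^*$ depends on $U$ only through its ordering, which is independent of its order statistics. Therefore

$$\|S(X)\|_{\mathbb Q}^2\le4\|X^*\|_{\mathbb Q}^2\int_0^1\frac{\min\{1,n(1-\rho)\}}{1-\rho}\,d\rho\le36\lambda^2\ln(en).\qquad∎$$

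### A.3 Proof of Proposition A.1

Let $\bar u=\mathbb E_{\mathbb P}[u\mid\omega]$. We start from the identity

$$\sum_i\sigma_iu_i=\sum_i\sigma_i\bar u_i+2\int_0^1\sum_{i\ne j}\sigma_i\sigma_j\,T_\rho\big(a_{ij}-\rho T_\rho a_{ij}\big)\,d\rho.\tag{7}$$

By linearity, it suffices to check (7) when one component is $u_i=\chi_J$, with $i\notin J$, and the others vanish. The case $J=\emptyset$ is immediate. If $|J|=s\ge1$, then $a_{ij}=\chi_{J\setminus\{j\}}$ for $j\in J$, and $a_{ij}=0$ otherwise. The right side is then

$$2s\,\sigma_i\chi_J\int_0^1\big(\rho^{s-1}-\rho^{2s-1}\big)\,d\rho=\sigma_i\chi_J,$$

as required.

Define the matrix $B_\rho=(a-\rho T_\rho a)_{A_\rho}$. The integrand of (7) equals $\mathbb E_U[\sigma^\top B_\rho\sigma]$. The matrix $B_\rho$ has zero diagonal. Given $A_\rho$, its entry $(i,j)$ depends only on $\omega$ and $\sigma_{A_\rho\setminus\{i,j\}}$. Conditioning on these variables, entry by entry, gives

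$$\begin{aligned}\mathbb E_{\mathbb Q}\sum_i\sigma_iu_i={}&\mathbb E_{\mathbb Q}\langle m(\emptyset),\bar u\rangle+2\int_0^1\mathbb E_{\mathbb Q}\big[m(A_\rho)^\top B_\rho\,m(A_\rho)\big]\,d\rho\\&+2\int_0^1\mathbb E_{\mathbb Q}\langle R(A_\rho),B_\rho\rangle_F\,d\rho.\end{aligned}\tag{8}$$

We bound the three terms in turn.

#### A.3.1 Linear Term

Since $|\bar u|\le u^*$, Lemmas A.2 and A.4 give

$$\mathbb E_{\mathbb Q}\langle m(\emptyset),\bar u\rangle\le3\sqrt{2t}\,\big[|u|\big]_\delta.$$

#### A.3.2 Mean Term

Let $g=(\|a\|_{\rm op})^\sharp$. Convexity of the operator norm gives $\|B_\rho\|_{\rm op}\le2g_{A_\rho}$. Because $g\geq0$ and $\sigma_i$ is a fair sign under $\mathbb P$, we also have $g_A\le2g_{A\setminus\{i\}}$. Hence

$$\int_0^1\mathbb E_{\mathbb Q}\big[m(A_\rho)^\top B_\rho\,m(A_\rho)\big]\,d\rho\le4\sum_i\int_0^1\mathbb E_{\mathbb Q}\big[g_{A_\rho\setminus\{i\}}\,m_i(A_\rho)^2\big]\,d\rho.$$

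The random variable in the $i$-th integral does not depend on $U_i$. Integrating over $\rho$ is therefore the same as setting $\rho=U_i$, which turns $A_\rho\setminus\{i\}$ into $P_i$. By Lemmas A.3 and A.4, the right side equals

$$4\,\mathbb E_{\mathbb Q}\sum_ig_{P_i}\,m_i(P_i)^2\le4\|g^*\|_{\mathbb Q}\|\Lambda\|_{\mathbb Q}\le Ct\,\big[\|a\|_{\rm op}\big]_\delta.$$

#### A.3.3 Covariance Term

By (3),

$$B_\rho=(1-\rho)\,a_{A_\rho}+\rho\,\mathbb E_U\big[a_{A_\rho}-a_{A_{\rho^2}}\mid A_\rho\big].$$

Apply Jensen's inequality, and then Lemma A.4 to $a$ with the Frobenius norm. This gives

$$\int_0^1\mathbb E_{\mathbb Q}\|B_\rho\|_F^2\,\frac{d\rho}{1-\rho}\le\|a^*\|_{\mathbb Q}^2+2\|S(a)\|_{\mathbb Q}^2\le C\tau\,\big[\|a\|_F\big]_\delta^2.$$

Cauchy–Schwarz, with weights $1-\rho$ and $(1-\rho)^{-1}$, and Lemma A.2 now yield

$$\int_0^1\mathbb E_{\mathbb Q}\langle R(A_\rho),B_\rho\rangle_F\,d\rho\le C\sqrt{t\tau}\,\big[\|a\|_F\big]_\delta.$$

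Substituting the three bounds into (8) proves Proposition A.1. ∎

## B. Symmetrization (Proofs of Propositions 4.1 and 4.2)

Let $W^{+1}$ and $W^{-1}$ be independent copies of the sample, and let $\omega$ consist of these copies and the seed. Set $Z_l=W_l^{\sigma_l}$ and $Z'_l=W_l^{-\sigma_l}$. Then $(Z,Z')$ has the required law.

View $h_i(Z)$ as a function of $(\omega,\sigma)$, and let $u_i=2\partial_ih_i$. This function does not depend on $\sigma_i$. Replacing $Z_l$ by $Z'_l$ amounts to flipping $\sigma_l$, so

$$D_i=\sigma_iu_i,\qquad\Delta_{ij}=2\sigma_i\sigma_j\,\partial_ju_i.$$

Changing the signs of rows and columns preserves both matrix norms. Therefore

$$|u|=\sqrt n\,v,\qquad\|a\|_F=n\beta/2,\qquad\|a\|_{\rm op}=n\alpha/2.$$

The conditional expectation of $\sum_iD_i$ given $Z$ and the seed is $F$. Let $E$ be an event determined by $Z$ and the seed, with $\mathbb P(E)\ge\delta/2$. Apply Proposition A.1 at level $\delta/2$. Since $[X]_{\delta/2}\le\sqrt2\,[X]_\delta$ and $\ln(2e/\delta)\le2t$, we obtain

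$$\mathbb E[F/n\mid E]\le b:=C\Big(\sqrt{t/n}\,[v]_\delta+\sqrt{t\tau}\,[\beta]_\delta+t\,[\alpha]_\delta\Big).$$

If $\mathbb P(F/n>b)\ge\delta/2$, the choice $E=\{F/n>b\}$ contradicts this bound. The same argument applies to $-F$. This proves Proposition 4.2.

For Proposition 4.1, take $h_i=\ell(f_i,Z_i)$ and use $v\le1$, $\alpha\le\beta$ and $\tau\le t$. ∎

## C. Necessity of the Logarithmic Factor (Proof of Proposition 4.3)

Let $\pi_k=2^{-n}\binom nk$, and set

$$k_0=\lceil5n/8\rceil,\qquad q=\sum_{k\ge k_0}\pi_k\le\tfrac12,\qquad d=\lceil1/q\rceil.$$

The observations are uniform on $\{-1,1\}^d$. Given a sample with coordinate sums $\Sigma_1,\dots,\Sigma_d$, the algorithm returns the vector $w$ with

$$w_c=\min\Big\{1,\ \gamma\big(\Sigma_c-\max_{c'\ne c}\Sigma_{c'}\big)_+\Big\}.$$

The loss is $\ell(w,z)=\langle w,z\rangle$. At most one coordinate of $w$ is nonzero, so the loss lies in $[-1,1]$. Every model has risk zero.

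**Stability.** Deleting a point changes each sum by one, and hence each margin $\Sigma_c-\max_{c'\neq c}\Sigma_{c'}$ by at most two. If the strict leader changes, the old and new leading margins add up to at most two. In all cases, $w$ moves by at most $2\gamma$ in $\ell_1$ norm. A replacement moves it by at most $4\gamma$, so $|\Delta_{ij}|\le8\gamma$.

**A large margin.** The ratio $\pi_{k+1}/\pi_k=(n-k)/(k+1)$ is at most $3/5$ for $k\ge k_0$. It is at least $1/4$ for $k\le k_0+r-1\le3n/4$. Consequently,

$$\pi_{k_0+r}\ge4^{-r}\pi_{k_0}\ge\tfrac25\,4^{-r}q.$$

Consider the event that one coordinate has exactly $k_0+r$ positive signs and all others have fewer than $k_0$. Since $(1-q)^{1/q}\ge1/4$, its probability is

$$d\,\pi_{k_0+r}(1-q)^{d-1}\ge4^{-r}/10.$$

On this event, the leading sum is at least $n/4$ and its margin is at least $2r$. As $2\gamma r\le1$, the training error is at least $\gamma r/2$. The leave-one-out error differs from it by at most $2\gamma$. Therefore $\widehat L-\bar L\ge\gamma r/2-2\gamma\ge\gamma r/4$. ∎

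## D. Stability of the Two Examples (Proofs of Corollaries 5.1 and 5.2)

### D.1 Proof of Corollary 5.1

Fix $i$ and a query $x\in\{X_i,X'_i\}$. The query is independent of the pairs $(Z_j,Z'_j)_{j\neq i}$. Let $e_j\le1$ be the norm of the change in the leave-$i$-out lookup at $x$ when $Z_j$ is replaced by $Z'_j$. Set $V=\sum_{j\neq i}e_j^2$.

Let $\eta_j$ be independent standard Gumbel variables. By the Gumbel-max identity, the lookup is the expectation over $\eta$ of the label of the point that maximizes $\kappa(x,X_j)+\eta_j$. We use the same $\eta_j$ for $Z_j$ and $Z'_j$.

Condition on $x$, on $\eta$ and on the unordered pairs $\{Z_j,Z'_j\}$. Rank the indices $j\neq i$ by the larger of their two perturbed scores, in decreasing order. Almost surely there are no ties between indices. Call $j$ *good* if $Z_j$ attains the larger score of its pair. The indices are good independently, each with probability at least $1/2$.

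Let $N$ be the rank of the first good index, with $N=n-1$ if there is none. Replacing a point of rank greater than $N$ does not change the maximizer. Hence $V\le\sum_je_j\le\mathbb E_\eta N$. The variable $N$ is stochastically dominated by a geometric variable with parameter $1/2$, so

$$\mathbb Ee^{V/2}\le\mathbb Ee^{N/2}\le\sum_{k\ge1}2^{-k}e^{k/2}\le5.$$

Let $\bar V$ be the average of $V$ over the $2n$ choices of $(i,x)$. By convexity, $\mathbb Ee^{\bar V/2}\le5$. Jensen's inequality on the worst $\delta$-fraction of outcomes then gives $[\bar V^{1/2}]_\delta^2\le2\ln(5/\delta)$.

A replacement changes $g_S$ by at most $2\gamma$. By (1) and the Lipschitz property of $\psi$,

$$\beta\le4\gamma+2\sqrt{\bar V/n},\qquad\text{so}\qquad\beta_\delta\le4\gamma+C\sqrt{t/n}.$$

Proposition 4.1 gives the stated bound for $|\widehat L-\bar L|$. Finally, deleting point $i$ changes the full lookup by at most its softmax weight, and these weights sum to one. Thus $|\bar L-L(f)|\le\gamma+1/n$. ∎

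### D.2 Proof of Corollary 5.2

Let $G_j=G(Z_j)+G(Z'_j)$, and write $w=f_i(Z)$ and $w'=f_i(Z^{(j)})$. The two objectives are $\lambda$-strongly convex, and their difference is $(G_j/n)$-Lipschitz. Adding their optimality inequalities gives

$$\lambda\|w-w'\|^2\le\frac{G_j}n\|w-w'\|.$$

It follows that $|\Delta_{ij}|\le G_iG_j/(\lambda n)$, and therefore

$$\beta\le\frac{M}{\lambda n},\qquad M=\frac1n\sum_jG_j^2.$$

We have $\mathbb EM\le4\|G(Z_1)\|_{2q}^2$. The Marcinkiewicz–Zygmund inequality gives

$$\|M-\mathbb EM\|_q\le C_q\,n^{-1/2}\|G(Z_1)\|_{2q}^2.$$

By (2) and the assumption $\delta^{-1/q}\le\sqrt n$, we conclude that $\beta_\delta\le C_q\|G(Z_1)\|_{2q}^2/(\lambda n)$. Proposition 4.1 completes the proof. ∎
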